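# THE COST OF A VALID STOPPING CRITERION FOR LAZY MARKOV CHAIN SEARCH METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Nested Partitions method and related search methods run a finite Markov chain with unknown transition probabilities and return the candidate solution visited most often. We ask how long the chain must be watched before the candidate with the largest stationary probability can be certified. Let $W$ be the expected maximum of a Gaussian vector built from the commute times and stationary gaps, and let $t_{\rm cov}$ be the expected time to visit every candidate. Consider any lazy irreducible chain with a unique optimum, reversible or not. We prove that every stopping rule with error probability at most $1/10$ on all chains needs order $W^2$ steps from the worst initial state, even if it was designed for this chain. At a fixed error level, a simple criterion needs order $W^2+t_{\rm cov}$ steps, up to an iterated logarithm. This order is optimal among rules that must also be fast when intermediate states are inserted into the chain. Without that requirement, an example shows that a valid rule can stop long before the cover time.

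## 1 INTRODUCTION

Several methods for discrete simulation-based optimization generate a Markov chain and report the most frequently visited solution. Examples are the method of Andradóttir (1995), annealing at constant temperature (Alrefaei and Andradóttir, 1999), and the *nested partitions* (NP) method. Under suitable conditions the best solution has the largest stationary probability, so the report is eventually correct. The user, however, has to decide when to stop.

Ólafsson and Shi (1998) addressed this question for the NP method. They bounded the conductance of the chain, estimated the bound during the run, and substituted the law of the chain for its empirical distribution. The resulting criterion is approximate and has no error guarantee. It leaves open what a guarantee costs, and whether a better use of the trajectory could beat counting visits.

Later work gives partial answers. Hsu et al. (2017) and Wolfer and Kontorovich (2019) obtain confidence intervals from one trajectory. Their run lengths depend on a spectral gap and the smallest stationary probability, and their lower bounds concern specially constructed families. Sethi et al. (2026) give sequential tests that are optimal for each chain as the error probability tends to zero. Their lower bound compares the chain with one alternative at a time. We keep the error probability fixed and allow arbitrarily many candidates, so the joint effect of all competitors matters. For the different problem of exact sampling from a passively observed chain, Propp and Wilson (1998) showed that the cover time is the right order.

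Our main result is a lower bound for each individual lazy irreducible chain with a unique optimum. From the worst initial state, no valid rule can stop in expected time less than $cW^2$, where $c$ is universal and $W$ is the Gaussian width of Definition 2. We complement it with a criterion that uses only visit counts. For a fixed error level, and up to a constant and an iterated logarithm, *no valid use of the trajectory saves more than one cover time over this criterion*. We also show in what sense that cover time is necessary.

Ding, Lee, and Peres (2012) related Gaussian widths to cover times of reversible chains. From them we take the idea of combining Foster's theorem with a tree of separated clusters. Without reversibility, chaining upper bounds for occupation times are due to Eisenbaum and Kaspi (2007), and Marcus and Rosen (2017) proved related lower bounds at a single scale. We need more than a statement about occupation times. We must produce a second Markov chain, with a different optimum, that a given test cannot tell from the first. We do this by applying the second moment method of testing theory (see Addario-Berry et al., 2010) at every level of a tree of clusters.

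Section 2 states the problem, and Section 3 collects facts about visit counts. Section 4 constructs the second chain. Section 5 derives the lower bounds and the stopping criterion, Section 6 gives two examples, and Section 7 concludes.

## 2 THE SEARCH CHAIN

Let $\Sigma$ be a finite state space and $\Sigma_0\subseteq\Sigma$ a set of at least two *candidates*. For the NP method, $\Sigma$ is the tree of regions and $\Sigma_0$ is the set of its leaves. We observe a chain $X_0,X_1,\dots$ with irreducible transition matrix $P$ and stationary distribution $\pi$. We assume that $\pi$ has a unique maximizer $o$ on $\Sigma_0$, called the *optimum*. The chain is *lazy* if $P(y,y)\ge1/2$ for all $y$. Ólafsson and Shi (1998) arrange this for the NP chain by adding self-loops.

For an irreducible matrix $Q$, let $\pi_Q$ be its stationary distribution and $Q_y$ the law of the chain started at $y$. Put
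$$N_k(x)=\#\{1\le j\le k:X_j=x\},\qquad T_x=\min\{k\ge1:X_k=x\}.$$
The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $0<\delta\le1/10$.

**Definition 1** *A* rule *is a possibly randomized stopping time $\tau$ together with a candidate $\hat x$ chosen at time $\tau$. It is* $\delta$-valid *if, for every irreducible $Q$ and every initial state, the probability of stopping with a candidate that does not maximize $\pi_Q$ on $\Sigma_0$ is at most $\delta$. Its* cost *on $P$ is $T(P)=\max_y\mathbb E_y\tau$.*

A rule sees the sequence of states and no other simulation output. It may be designed with full knowledge of $P$, as long as it remains valid for other chains.

For $x\ne y$ define the escape probability $q_Q(x,y)=Q_x(T_y<T_x)$ and the commute time $\kappa(x,y)=\mathbb E_xT_y+\mathbb E_yT_x$ of $P$. With $\kappa(x,x)=0$, both $\kappa$ and $d=\sqrt\kappa$ are metrics. We use the standard identities (Aldous and Fill, 2002, Chapter 2)
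$$q_P(x,y)=\frac1{\pi(x)\kappa(x,y)},\qquad \frac{\pi_Q(x)}{\pi_Q(y)}=\frac{q_Q(y,x)}{q_Q(x,y)}. \tag{1}$$
The last ratio is also the expected number of visits to $x$ in one return cycle from $y$.

**Definition 2** *The* gap *of a candidate $x\neq o$ is $\Delta_x=\sqrt{\pi(o)/\pi(x)}-1$. Let $\eta$ be the centered Gaussian vector with $\eta_o=0$ and $\mathbb E(\eta_x-\eta_y)^2=\kappa(x,y)$. With maxima over $x\in\Sigma_0\setminus\{o\}$, put*
$$W=\mathbb E\max_x\frac{\max(\eta_x,0)}{\Delta_x},\qquad V=\max_x\frac{\kappa(o,x)}{\min(\Delta_x,1)^2}.$$

The vector $\eta$ exists by Lemma 1 below. We also set
$$t_{\rm hit}=\max_{y\in\Sigma}\max_{x\in\Sigma_0}\mathbb E_yT_x,\qquad t_{\rm cov}=\max_{y\in\Sigma}\mathbb E_y\max_{x\in\Sigma_0}T_x,\qquad \mathcal T=W^2+t_{\rm cov}.$$
Note that $1/\pi(x)\le t_{\rm hit}\le t_{\rm cov}$ for $x\in\Sigma_0$. If $f(y)=\mathbb E_yT_x$, then $f(X_k)+k-N_k(x)/\pi(x)$ is a martingale. Hence, for every stopping time and every candidate $x$,
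$$\mathbb E_y\tau-t_{\rm hit}\le \frac{\mathbb E_yN_\tau(x)}{\pi(x)}\le\mathbb E_y\tau+t_{\rm hit}. \tag{2}$$

## 3 COMMUTE TIMES AND VISIT COUNTS

The first assertion of the next lemma is known (Eisenbaum and Kaspi, 2007; Boley, Ranjan, and Zhang, 2011). The second replaces Foster's theorem when the chain is not reversible.

**Lemma 1** *The vector $\eta$ exists. Furthermore, let $Q$ be irreducible and $B\subseteq\Sigma$ with $|B|\ge2$. For $x\in B$, let $e(x)$ be the $Q_x$-probability that the first return to $B$ is not at $x$. Then*
$$\sum_{x\in B}\frac{e(x)}{\max_{y\in B\setminus\{x\}}q_Q(x,y)}\le2(|B|-1).$$

*Proof:* Let $K$ be the transition matrix of the chain watched on $B$. The matrix $\bar L=\operatorname{diag}(\pi_Q|_B)(I-K)$ has zero row and column sums. Fix $z\in B$, and delete the coordinate $z$ from $\bar L$ and from $1_x-1_y$ to obtain $L$ and $v_{xy}$. Then
$$L+L^{\mathsf T}=\sum_{x\ne y}\pi_Q(x)K(x,y)\,v_{xy}v_{xy}^{\mathsf T},$$
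which is positive definite.

Extend $f=L^{-1}v_{xy}$ by $f(z)=0$. Then $\bar Lf=1_x-1_y$, so $f$ is harmonic off $\{x,y\}$. The equation at $x$ reads $\pi_Q(x)q_Q(x,y)(f(x)-f(y))=1$, that is,
$$v_{xy}^{\mathsf T}L^{-1}v_{xy}=\frac1{\pi_Q(x)q_Q(x,y)}.$$
For $Q=P$, $B=\Sigma$ and $z=o$, the symmetric part of $L^{-1}$ is positive definite and is the required covariance of $\eta$.

In general, the two displays give
$$\sum_{x\ne y}\frac{K(x,y)}{q_Q(x,y)}=\operatorname{tr}(I+U),\qquad U=L^{-1}L^{\mathsf T}.$$
Since $U^{\mathsf T}LU=L$, the matrix $U$ preserves the positive definite form $L+L^{\mathsf T}$. Its eigenvalues therefore have modulus one, and the trace is at most $2(|B|-1)$. Finally, $e(x)=\sum_{y\neq x}K(x,y)$. □

**Lemma 2** *Let $Q$ be irreducible, $z\ne x$, $a=q_Q(z,x)$ and $b=q_Q(x,z)$.*

*(a) For $p,w\ge0$ and any initial state, the probability that $\sqrt{aN_k(z)}\le p$ and $\sqrt{bN_k(x)}\ge p+w+1$ for some $k$ is at most $e^{-w^2}$.*

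*(b) Let $\sigma$ be the time at which $N(z)$ reaches $n$. If $\pi_Q(x)\le\pi_Q(z)$, then $Q_z(N_\sigma(x)>n)\le1/2$. If $\pi_Q(x)\ge\pi_Q(z)$, then $Q_z(1\le N_\sigma(x)<n)\le3/4$.*

*Proof:* Watch the chain on $\{z,x\}$. Let $U_n$ count the first $n$ visits to $z$ that are followed by a switch, and define $U'_n$ likewise for $x$. These are independent binomial processes with parameters $a$ and $b$.

For (a), count visits from time 1. Put $n=\lfloor p^2/a\rfloor$ and $n'=\lceil(p+w+1)^2/b\rceil-1$, so that $n'b\ge(p+w)^2$. On the event in question, every switch counted by $U'_{n'}$ is followed by a switch back that is counted by $U_n$. For $s\ge1$,
$$\Pr(U'_{n'}\le U_n)\le\mathbb E s^{U_n-U'_{n'}}\le\exp\{p^2(s-1)-(p+w)^2(1-1/s)\}.$$
Take $s=1+w/p$, or let $s\to\infty$ if $p=0$.

For (b), count visits from time 0. Then $N_\sigma(x)\le l$ exactly when $U'_l\ge U_n$. If $a\le b$, then $\Pr(U'_n<U_n)\le1/2$.

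If $a\ge b$, dominate $U'_{n-1}$ by an independent copy $U''$ of $U_n$. By symmetry,
$$\Pr(1\le U_n\le U'_{n-1})\le\tfrac12+\tfrac12\Pr(U_n=U''\in[1,n-1]).$$
The binomial probabilities satisfy $p_{j-1}p_{j+1}\ge p_j^2/4$ for $1\le j<n$. Hence $p_{j-1}+p_{j+1}\ge p_j$ and $p_j\le1/2$, which gives the bound $3/4$. □

Let $\bar\Delta_x$ be $\Delta_x$ rounded up to an integer power of 64. Put $\xi_x=\eta_x/\bar\Delta_x$ and $\xi_o=0$. For candidates $x,y$ and nonempty $A\subseteq\Sigma_0$, define
$$\rho(x,y)=\|\xi_x-\xi_y\|_2,\qquad\Gamma(A)=\mathbb E\max_{x\in A}\xi_x,$$
and let $\operatorname{diam}$ refer to $\rho$. Then $W/64\le\Gamma(\Sigma_0)\le W$. For $x,y\ne o$,
$$\rho(x,o)=\frac{d(x,o)}{\bar\Delta_x},\qquad \rho(x,y)=\frac{d(x,y)}{\bar\Delta_x}\ \text{ if }\bar\Delta_x=\bar\Delta_y,\qquad \rho(x,y)\ge\frac{\rho(x,o)}2\ \text{ otherwise.} \tag{3}$$
To see the last inequality, note that $v=\mathbb E\eta_x\eta_y$ lies between 0 and $\min\{\kappa(o,x),\kappa(o,y)\}$ because $\kappa$ is a metric, and that
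$$\rho(x,y)^2=\frac{\kappa(o,x)-v}{\bar\Delta_x^2}+\frac{\kappa(o,y)-v}{\bar\Delta_y^2}+v\Big(\frac1{\bar\Delta_x}-\frac1{\bar\Delta_y}\Big)^2.$$

We need two standard facts about Gaussian vectors.

**Proposition 1** *(a) If $A$ is the union of nonempty sets $A_1,\dots,A_m$, then*
$$\Gamma(A)\le\max_i\Gamma(A_i)+\sqrt{2\log m}\,\operatorname{diam}A.$$

*(b) There are sets $B_k\subseteq\Sigma_0$ with $B_0=\{o\}$ and $|B_k|\le2^{2^k}$ such that $\sum_{k\ge0}2^{k/2}\rho(x,B_k)\le C\,\Gamma(\Sigma_0)$ for all $x\in\Sigma_0$.*

*Proof:* Part (a) follows from Gaussian concentration and the sub-Gaussian maximal inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 5.5 and Section 2.5). Part (b) is the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). □

Add $o$ to every $B_k$. Then (3) gives
$$\sum_{k\ge0}2^{k/2}d(x,B_k)\le CW\Delta_x\qquad(x\in\Sigma_0\setminus\{o\}). \tag{4}$$
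The usual chaining argument now controls all counts at once.

**Lemma 3** *Let $\sigma$ be the time at which $N(o)$ reaches $n$, and let $t=n/\pi(o)$. From any initial state, with probability at least $0.999$,*
$$\Big|\sqrt{N_\sigma(x)/\pi(x)}-\sqrt t\,\Big|\le CW\Delta_x\quad\text{for all }x\in\Sigma_0\setminus\{o\}.$$

*Proof:* Denote the left side by $Z_x$, so that $Z_o=0$. Put $R_0(o)=0$ and, for $x\in B_k$,
$$R_k(x)=\min_{y\in B_{k-1}}\{R_{k-1}(y)+4\cdot2^{k/2}d(x,y)\}.$$
Let $y$ attain this minimum. By (1) and Lemma 2(a), applied in both directions, the event $\{Z_y\le R_{k-1}(y),\ Z_x>R_k(x)\}$ has probability at most $2\exp(-9\cdot2^k)$. The sum over $k\ge1$ and $x\in B_k$ is less than $0.001$. Outside these events, $Z_x\le R_k(x)$ for all $k$ and $x\in B_k$.

By (4), $B_k=\Sigma_0$ for large $k$. Passing through the points of $B_0,B_1,\dots$ nearest to $x$ gives $R_k(x)\le CW\Delta_x$. □

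Since $\pi(x)(1+\Delta_x)^2=\pi(o)$, on the event of Lemma 3 the optimum is the first candidate to reach $n$ visits whenever $t\ge CW^2$. On the same event every candidate has been seen whenever $t\ge CW^2\max_x\Delta_x^2$. Restarting after a failure and using (2), we get
$$t_{\rm cov}\le C\big(W^2\max_x\Delta_x^2+t_{\rm hit}\big). \tag{5}$$

## 4 CONCEALING A BETTER SOLUTION

We now alter $P$ so that another candidate becomes optimal, without being detected by a given test. Among many well separated clusters of candidates, one can be favored unnoticed. We favor it and repeat the construction inside it, and the gains add up to order $W$.

The difficulty is that each alteration changes the commute times on which the next one depends. Rayleigh monotonicity is not available without reversibility (Balázs and Folly, 2014). Lemma 4(c) supplies the control we need.

**Definition 3** *Let $Q$ be irreducible, $x\in B\subseteq\Sigma$, $|B|\ge2$ and $\theta\ge0$. Let $u(y)$ be the $Q_y$-probability that the first state of $B$ among $X_0,X_1,\dots$ is $x$, and put $g=1+\theta u$. The* tilt *of $Q$ toward $x$ in $B$ is the Doob transform*
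$$Q^\theta(y,y')=Q(y,y')g(y')/Qg(y).$$

A tilt preserves the transition graph, and it preserves reversibility. Write $\pi_\theta$ and $q_\theta$ for its stationary distribution and escape probabilities. Put $\beta=\theta/(1+\theta)$ and $e=1-Qu(x)$, which is the quantity $e(x)$ of Lemma 1. The likelihood ratio of $Q^\theta$ to $Q$ at time $k$ is
$$M_k=\frac{g(X_k)}{g(X_0)}\prod_{j<k}\frac{g}{Qg}(X_j),\qquad
\frac g{Qg}(y)=\begin{cases}1,&y\notin B,\\ (1+\theta Qu(y))^{-1},&y\in B\setminus\{x\},\\ (1-e\beta)^{-1},&y=x.\end{cases} \tag{6}$$

**Lemma 4** *Suppose that $e\le1/2$.*

*(a) $Q^\theta(y,y)\ge Q(y,y)$ for $y\notin B\setminus\{x\}$.*

*(b) For $z\in B\setminus\{x\}$, $q_\theta(z,x)\ge q_0(z,x)$ and $q_\theta(x,z)\le q_0(x,z)/(1+\theta/2)$.*

*(c) For all $y\ne y'$, $|\partial q_\theta(y,y')/\partial\beta|\le2e\,\pi_\theta(x)/\pi_\theta(y)$.*

*(d) If $X_0\ne x$ and $\zeta$ is the time of the $l$-th visit to $x$, then $\mathbb E_QM_\zeta^2\le(1+\theta^2)\exp\{8(l-1)e\beta^2\}$.*

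*Proof:* Part (a) is immediate from (6). A return cycle from $z$ that avoids $x$ has likelihood ratio at most 1. A path from $x$ to $z$ that does not return to $x$ has likelihood ratio at most $1/(1+\theta(1-e))$. This proves (b).

For (c), let $v=\partial_\beta\log(g/Qg)$. Then $v=\psi-Q^\theta\psi$ with $\psi=\partial_\beta\log g$, so $v$ has mean zero under $\pi_\theta$. By (6), $v\le0$ off $x$, and $v(x)=e/(1-e\beta)\le2e$. Differentiating the sum over return cycles from $y$ that avoid $y'$ gives
$$\partial_\beta\big(1-q_\theta(y,y')\big)=\mathbb E_{Q^\theta_y}\Big[\sum_{j<T_y}v(X_j);\ T_y<T_{y'}\Big].$$
The differentiation is justified because return times have geometric tails, locally uniformly in $\beta$. Over an unrestricted cycle, the positive and negative parts of $v$ both have expected sum $v(x)\pi_\theta(x)/\pi_\theta(y)$. This proves (c).

For (d), let $M'$ be the likelihood ratio for the parameter $2\theta$. Its value of $\beta$ is $\beta'=2\beta/(1+\beta)\ge2\beta-2\beta^2$. Since $(1+\theta p)^2\ge1+2\theta p$, comparing the factors in (6) gives
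$$M_\zeta^2\le M'_\zeta\,\frac{(1+\theta)^2}{1+2\theta}\Big(\frac{1-e\beta'}{(1-e\beta)^2}\Big)^{l-1}\le M'_\zeta(1+\theta^2)(1+8e\beta^2)^{l-1}.$$
Finally, $\mathbb E_QM'_\zeta=1$. □

Tilts toward different points of the same set have nonpositively correlated likelihood ratios. As a result, no single event reveals all of them.

**Lemma 5** *Let $x_1,\dots,x_m\in B$ be distinct. Let $M^i$ be the likelihood ratio of a tilt toward $x_i$ in $B$, with parameter $\theta_i$, stopped at the $l_i$-th visit to $x_i$. For every event $F$ and initial state $y$ there is an $i$ with*
$$\mathbb E_{Q_y}[M^i;F]\ge Q_y(F)-\Big(\frac1m\max_j\mathbb E_{Q_y}(M^j)^2\Big)^{1/2}.$$

*Proof:* Consider time 0 and the successive later visits to $B$. From one such time to the next, the $i$-th ratio is multiplied by $(1+\theta_i1\{Y=x_i\})/(1+\theta_ip_i)$. Here $Y$ is the new state and $p_i$ is the conditional probability that $Y=x_i$. For $i\ne j$, the product of the two factors has conditional mean
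$$\frac{1+\theta_ip_i+\theta_jp_j}{(1+\theta_ip_i)(1+\theta_jp_j)}\le1.$$
Once one ratio is stopped, the product is a martingale. Hence $\mathbb EM^iM^j\le1$ by Fatou's lemma. The average of the $M^i$ therefore has mean 1 and variance at most $\max_j\mathbb E(M^j)^2/m$. Now apply the Cauchy–Schwarz inequality. □

The clusters come from a variant of Talagrand's greedy partitioning argument. Fix $r=10^4$ and write $\Psi_\lambda(A)=\Gamma(A)-\lambda\operatorname{diam}A$.

**Lemma 6** *Let $\lambda\ge16$ and $\Psi_\lambda(A)>0$. There are $\mu\ge\lambda$, $0<D\le\operatorname{diam}A$, and $m=\lceil\exp(\mu^2/32)\rceil$ nonempty sets $A_i\subseteq A$ with the following properties. Their union has diameter at most $D$, each has diameter at most $D/r$, their mutual $\rho$-distances are at least $D/8$, and*
$$\Psi_{2r\mu}(A_i)\ge\Psi_\lambda(A)-4r\mu D. \tag{7}$$

*Proof:* Replace $A$ by a subset that maximizes $\Psi_\lambda$, and let $D>0$ be its diameter. By maximality, every ball of radius $D/4$ in $A$ has $\Gamma$-value at most $\Gamma(A)-\lambda D/2$. By Proposition 1(a), a union of at most $\exp(\lambda^2/32)$ such balls has $\Gamma$-value at most $\Gamma(A)-4D$. A second application shows that the complement $A'$ of this union is nonempty and satisfies $\Gamma(A')\ge\Gamma(A)-2D$.

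Start with no balls removed. Let $A_i$ maximize $\Psi_{2r\lambda}$ over the nonempty subsets of the current complement $A'$. Then
$$\Psi_{2r\lambda}(A_i)\ge\Gamma(A)-2D-2r\lambda D\ge\Psi_\lambda(A)-2r\lambda D.$$
If $\operatorname{diam}A_i\le D/r$, remove the ball of radius $D/4$ about a point of $A_i$ and continue. If this yields $\lceil\exp(\lambda^2/32)\rceil$ sets, stop and put $\mu=\lambda$. The sets are at least $D/4-D/r\ge D/8$ apart.

If instead some $A_i$ has diameter greater than $D/r$, restart with $(A_i,2r\lambda)$ in place of $(A,\lambda)$. The maximality property is retained, and the product $\lambda D$ at least doubles. There are finitely many restarts, since for large $\lambda$ only singletons are maximizers. Because of the doubling, the losses $2r\lambda D$ sum to at most twice the last one. □

We can now prove the central result.

**Theorem 1** *There are universal constants $C_1,c_1>0$ with the following property. Let $P$ be lazy, let $n$ be an integer with $C_1V\le n/\pi(o)\le c_1W^2$, and let $\sigma$ be the time at which $N(o)$ reaches $n$. For every event $F$ determined by time $\sigma$, there are a chain $Q$, obtained from $P$ by finitely many tilts, and a candidate $x$ such that*
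$$Q_o\big(F\cap\{N_\sigma(x)>n\}\big)\ge P_o(F)-0.01.$$

*Proof:* All chains start at $o$, and $\pi,\kappa,d,\rho$ always refer to $P$. Put $t=n/\pi(o)$ and $K=3\cdot10^4$, and define $\gamma>0$ by $300K\gamma^2=1/64$. We choose a large constant $\lambda_0$, then $C_1$ large and $c_1$ small.

The construction runs in rounds $k=0,1,\dots$. At the start of round $k$ we hold a chain $Q$, a set $A\subseteq\Sigma_0$, a state $z\in A$, an event $F'\subseteq F$ determined by time $\sigma$, and numbers $\lambda,R,\chi,h,\omega$. The number $\chi$ measures how far the geometry of $A$ has been distorted, and $h$ tracks the count of $z$. They satisfy the following conditions.

(i) $Q(y,y)\ge1/2$ on $A$, $0\le\chi\le0.01$, and for distinct $y,y'\in A$,
$$d(y,y')\le R,\qquad\Big|\log\frac{q_Q(y,y')}{q_P(y,y')}\Big|\le\chi\,\frac{\kappa(y,y')}{R^2}.$$

(ii) $he^{-2\chi}\ge\sqrt t$, $0\le\omega\le1/4$, and on $F'$,
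$$he^{-\omega}\le\sqrt{N_\sigma(z)/\pi(z)}\le he^{\omega}.$$

(iii) If $k\ge1$, then $o\notin A$ and $\bar\Delta$ is constant on $A$.

Initially $Q=P$, $A=\Sigma_0$, $z=o$, $F'=F$, $\lambda=\lambda_0$, $R=\infty$, $h=\sqrt t$ and $\chi=\omega=0$. We stop when $\Psi_\lambda(A)\le0$. Otherwise a round consists of Steps 1 to 4.

**Step 1. Choosing the sites.** Apply Lemma 6. At most one set $A_i$ is at $\rho$-distance less than $D/20$ from $z$, and we discard it. On each remaining set $\bar\Delta$ is constant. For $k\ge1$ this is (iii). For $k=0$, two points with different values would be at least $D/40$ apart by (3).

Choose $x_i\in A_i$, let $B$ consist of $z$ and these points, and put $s_i=D\bar\Delta_{x_i}$. The $d$-diameter of $A_i$ is at most $R_i=s_i/r$. We claim that
$$d(x_i,y)\ge s_i/60\qquad(y\in B\setminus\{x_i\}). \tag{8}$$
This follows directly from (3) if $y=z$ or $\bar\Delta_y=\bar\Delta_{x_i}$. Otherwise $k=0$ and $y=x_j$, and by symmetry it suffices to treat $s_i\ge64s_j$. Then (3) gives $d(o,x_j)\le2s_j$, while $d(o,x_i)\ge s_i/20$. Thus $d(x_i,x_j)\ge s_i/20-s_i/32$, which proves (8).

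We also have
$$\max\{s_i,d(z,x_i)\}\le20r^{-k}\sqrt V\min(\bar\Delta_{x_i},1). \tag{9}$$
For $k=0$ this holds because $s_i\le20d(o,x_i)$. For $k\ge1$ both quantities are at most $R$, which is the previous round's $s_i$ divided by $r$.

Let $e_i=e(x_i)$ be as in Lemma 1, for the current $Q$ and $B$. By (i), $e_i\le1/2$. By (1), (i) and (8), $q_Q(x_i,y)\le7200/(\pi(x_i)s_i^2)$ for $y\in B\setminus\{x_i\}$. Lemma 1 therefore shows that at least $(m-1)/2$ indices satisfy
$$e_i\,\pi(x_i)s_i^2\le K. \tag{10}$$
From now on we consider only these indices, leaving $B$ unchanged.

**Step 2. Tilting.** Put $\alpha_i=\gamma\mu s_i/h$. By (9) and (ii), $\alpha_i\le\mu$. By Lemma 4(b) and continuity, some tilt $Q_i$ toward $x_i$ in $B$ multiplies $\pi_Q(x_i)/\pi_Q(z)$ by exactly $(1+\alpha_i)^2$. Its parameters satisfy
$$\theta_i\le4\alpha_i+2\alpha_i^2\le3\mu^2,\qquad\beta_i\le\frac{4\alpha_i}{1+\alpha_i}. \tag{11}$$

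Let $\beta$ increase from 0 to $\beta_i$. As long as all escape probabilities between points of $A_i$ are within a factor 2 of those of $P$, Lemma 4(c), (1) and (10) give
$$|\partial_\beta\log q_\theta(y,y')|\le2e_i\cdot\frac{4\pi(x_i)}{\pi(y)}\cdot2\pi(y)\kappa(y,y')\le16K\frac{\kappa(y,y')}{s_i^2}$$
for distinct $y,y'\in A_i$. Since $s_i\le R$, integration gives
$$\Big|\log\frac{q_\theta(y,y')}{q_P(y,y')}\Big|\le\chi_i\frac{\kappa(y,y')}{R_i^2},\qquad\chi_i=\frac{\chi+16K\beta_i}{r^2}\le0.01.$$
This bound is less than $\log2$, so the factor 2 is never reached. Together with Lemma 4(a), this proves (i) for $Q_i,A_i,R_i,\chi_i$.

Put $a=q_{Q_i}(z,x_i)$ and $b=q_{Q_i}(x_i,z)$, and define $p$ and $h_i$ by
$$p=h\sqrt{a\pi(z)}=h_i\sqrt{b\pi(x_i)}.$$
By (i), $h_i$ lies within a factor $e^{\chi}$ of $h(1+\alpha_i)$. By (11), $2\chi_i\le\chi+\alpha_i/(2+2\alpha_i)$. Using $e^{-v}\ge1-v$, we obtain
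$$h_ie^{-2\chi_i}\ge he^{-2\chi}(1+\alpha_i/2)\ge he^{-2\chi}+\gamma\mu s_i/4. \tag{12}$$

**Step 3. Transferring the count.** Put $\omega_i=\omega+4(k+4)d(z,x_i)/\sqrt t$. Summing (9) over the rounds shows that, for large $C_1$,
$$\omega_i\le\tfrac14\min(\bar\Delta_{x_i},1). \tag{13}$$
Let $F_i$ be the part of $F'$ on which $\sqrt{N_\sigma(x_i)/\pi(x_i)}$ lies in $[h_ie^{-\omega_i},h_ie^{\omega_i}]$. Then (ii) holds for the new objects.

By Lemma 4(b) and (i), $a\ge1/(2\pi(z)\kappa(z,x_i))$, so $pe^{-\omega}\ge\sqrt t/(2d(z,x_i))$. It follows that
$$pe^{\omega_i}\ge pe^{\omega}+k+4,\qquad pe^{-\omega_i}\le pe^{-\omega}-(k+4).$$
By Lemma 2(a), each of the following events has $Q_i$-probability at most $\varepsilon_k=\exp\{-(k+3)^2\}$:

- $G_1$: at some time, $\sqrt{aN(z)}\le pe^{\omega}$ and $\sqrt{bN(x_i)}>pe^{\omega_i}$.
- $G_2$: at some time, $\sqrt{aN(z)}\ge pe^{-\omega}$ and $\sqrt{bN(x_i)}<pe^{-\omega_i}$.

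Since $F'\setminus F_i\subseteq G_1\cup G_2$, we have $Q_i(F')\le Q_i(F_i)+2\varepsilon_k$.

**Step 4. Choosing the tilt.** Let $\zeta_i$ be the time of visit number $l_i=\lfloor2\pi(x_i)h_i^2\rfloor+1$ to $x_i$. Let $M^i$ be the likelihood ratio of $Q_i$ to $Q$ at time $\zeta_i$.

The event $F'$ is contained in the union of $F'\cap\{\sigma<\zeta_i\}$ and $\{\sqrt{aN_{\zeta_i}(z)}\le pe^\omega\}$. Both are determined by time $\zeta_i$. The second implies $G_1$, because $e^{2\omega_i}<2$. Therefore
$$\mathbb E_Q[M^i;F']\le Q_i(F_i)+3\varepsilon_k.$$
By (10) and (11),
$$8(l_i-1)e_i\beta_i^2\le\frac{16Kh_i^2\beta_i^2}{s_i^2}\le300K\gamma^2\mu^2=\frac{\mu^2}{64}.$$
Lemma 4(d) now gives $\mathbb E_Q(M^i)^2\le10\mu^4\exp(\mu^2/64)$. There are at least $(\exp(\mu^2/32)-1)/2$ indices. For large $\lambda_0$, Lemma 5 thus provides an $i$ with
$$Q_i(F_i)\ge Q(F')-1/\mu-3\varepsilon_k. \tag{14}$$
The next round starts with $Q_i,A_i,x_i,F_i,R_i,\chi_i,h_i,\omega_i$ and $\lambda=2r\mu$.

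**Conclusion.** The set $A$ shrinks in every round, so the construction stops. The losses in (14) sum to at most $2/\lambda_0+3\sum_k\varepsilon_k\le0.01$.

Since $C_1V\le c_1W^2$, initially
$$\Psi_{\lambda_0}(\Sigma_0)\ge W/64-2\lambda_0\sqrt V\ge W/128.$$
So there is at least one round, and by (7) the products $\mu D$ sum to at least $W/(512r)$.

Let $x$ be the final state $z$. By (iii), the chosen $s_i$ equals $D\bar\Delta_x$ in every round. Hence (12) shows that, for small $c_1$, the final $h$ satisfies
$$h\ge\sqrt t+\frac{\gamma W\bar\Delta_x}{2048r}\ge\sqrt t\,(1+3\bar\Delta_x).$$
By (ii) and (13), on the final event
$$\sqrt{N_\sigma(x)/\pi(x)}\ge\sqrt t\,(1+2\bar\Delta_x)>\sqrt t\,(1+\Delta_x).$$
This says that $N_\sigma(x)>n$. □

The proof is unchanged if $F$ also depends on randomness independent of the chain.

## 5 STOPPING CRITERIA

We first apply Theorem 1 to the event that a rule has stopped and reported $o$.

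**Theorem 2** *If $P$ is lazy, then every $\delta$-valid rule has cost*
$$T(P)\ge c\,(W^2+t_{\rm hit}).$$
*If $P$ is also reversible, this holds even for rules that are valid only for reversible chains with the transition graph of $P$.*

*Proof:* Write $T=T(P)$ and assume that it is finite. We bound $t_{\rm hit}$, $V$ and $W^2$ in turn.

Let $x$ be a candidate and $y\ne x$. We claim that $P_y(\tau<T_x,\ \hat x=o)\le\delta$. It suffices to find a chain for which $o$ is not optimal and every path avoiding $x$ is at least as likely as under $P$.

- If $x\ne o$, make the holding probability at $x$ close to one.
- If $x=o$, redirect all but a small fraction of each transition into $o$ from another state to a fixed other candidate.
- If $x=o$ and $P$ is reversible, we may instead multiply the conductances $\pi(o)P(o,y')$ of all edges at $o$, including the loop, by a small factor.

The claim gives $P_y(\tau<T_x)\le2\delta$. Hence $T\ge0.8$ and $P_y(T_x>4T)\le1/2$. Iterating gives $\mathbb E_yT_x\le8T$, and so $t_{\rm hit}\le8T+1\le10T$.

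For a candidate $x$ and an integer $n\ge1100\pi(x)T$, let $F(x,n)$ be the event that the rule has reported $o$ by the time $N(x)$ reaches $n$. By (2) and Markov's inequality,
$$P_o(F(x,n))\ge0.89. \tag{15}$$

If $\Delta_x\ge1$, then $\kappa(o,x)\le20T$ already bounds the contribution of $x$ to $V$. If $\Delta_x<1$, tilt $P$ toward $x$ in $\{o,x\}$ with $\theta=6\Delta_x$. By Lemma 4(b), $x$ then has larger stationary probability than $o$. With $n=\lceil1100\pi(x)T\rceil$, the event $F(x,n)$ therefore has tilted probability at most $0.1$. By (15), the likelihood ratio at the $n$-th visit to $x$ has variance at least $0.79^2>1/2$. Since $e=1/(\pi(x)\kappa(o,x))$, Lemma 4(d) gives
$$\tfrac32\le\exp\Big\{36\Delta_x^2\Big(1+\frac{8800T}{\kappa(o,x)}\Big)\Big\}\le\exp\Big\{\frac{C\Delta_x^2T}{\kappa(o,x)}\Big\}.$$
Hence $V\le CT$.

We can now choose $n$ such that $t=n/\pi(o)$ satisfies $\max(1100T,C_1V)\le t\le CT$. Suppose that $t\le c_1W^2$, and apply Theorem 1 to $F(o,n)$. Under the resulting $Q$, with probability at least $0.88$ the rule reports $o$ and $N_\sigma(x)>n$. By Lemma 2(b), $\pi_Q(x)>\pi_Q(o)$, which contradicts validity. Therefore $c_1W^2<t\le CT$. □

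The second assertion covers the lazy NP chain, which moves on a tree. Knowing the partitioning tree does not allow a rule to evade the bound.

We turn to the upper bound. A *race to $n$* resets all counts and continues the chain until some candidate, the winner, has been visited $n$ times. The race *confirms* $z$ if it starts at $z$, is won by $z$, and visits every candidate at least once.

**Stopping Criterion.** *Fix an integer $n_0\ge1$. In stage $j=1,2,\dots$, run $\nu_j=\lceil25\log(2j^2/\delta)\rceil$ consecutive races to $2^jn_0$. If at least $0.9\nu_j$ of them confirm the same candidate, terminate and report that candidate.*

**Theorem 3** *The criterion is $\delta$-valid. For every irreducible $P$ with a unique optimum, lazy or not, its cost satisfies*
$$T(P)\le C\Big(\mathcal T+\frac{n_0}{\pi(o)}\Big)\Big(\log\frac1\delta+\log\log\Big(4+\frac{\pi(o)\mathcal T}{n_0}\Big)\Big).$$
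*In particular, $n_0=1$ gives $T(P)\le C\,\mathcal T\,(\log(1/\delta)+\log\log(4+\mathcal T))$ with no knowledge of $P$.*

*Proof:* Under any irreducible chain, Lemma 2(b) shows that a race confirms a suboptimal candidate with probability at most $3/4$, given the past. By the Azuma–Hoeffding inequality, stage $j$ makes an error with probability at most
$$\exp(-2\cdot0.15^2\nu_j)\le\exp(-\nu_j/25)\le\delta/(2j^2).$$
These bounds sum to less than $\delta$.

Now consider $P$. Call a race *good* if $o$ wins and every candidate is visited. Let $n\ge C\pi(o)\mathcal T$. By Lemma 3, $o$ loses a race to $n$ with probability at most $0.001$. By (2), $N(o)$ reaches $n$ before all candidates are seen with probability at most $2\pi(o)t_{\rm cov}/n\le0.001$. So the race is good with probability at least $0.998$, from any state.

A good race that follows a good race confirms $o$. Since $\nu_j\ge20$, a stage terminates if at most $\nu_j/40$ of its races are not good. Let $J$ be the first stage with $2^Jn_0\ge C\pi(o)\mathcal T$. By Markov's inequality, each stage $j\ge J$ fails to terminate with conditional probability at most $1/8$.

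A race to $n$ contains at most $n$ visits to $o$. Thus
$$\mathbb E_yN_\tau(o)\le\sum_{j\ge1}\nu_j2^jn_0\,8^{-\max(j-J,0)}\le C\nu_J2^Jn_0,$$
and (2) completes the proof. □

An iterated logarithm is the familiar price of not knowing the gaps in advance (Farrell, 1964). It disappears for $n_0=\lceil\pi(o)\mathcal T\rceil$. Theorems 2 and 3, together with (5), therefore give the following.

**Corollary 1** *Let $T^*(P)$ be the infimum of the cost over all $\delta$-valid rules. For lazy $P$,*
$$c\,(W^2+t_{\rm hit})\le T^*(P)\le C\,(W^2+t_{\rm cov})\log(1/\delta).$$
*If moreover $\pi(o)\le\Lambda\pi(x)$ for all candidates $x$, then $T^*(P)\le C\Lambda(W^2+t_{\rm hit})\log(1/\delta)$.*

Only the cover time separates the two general bounds. We show next that it is needed as soon as the rule has to tolerate a slight change in the description of the chain.

**Definition 4** *A* subdivision *of $P$ is obtained from a possibly empty set $S\subseteq\Sigma_0\setminus\{o\}$ as follows. For each $x\in S$, add a new candidate $x'$, and replace every move from $x$ to a state $y\ne x$ by the two moves $x\to x'\to y$. The new candidates are named $1,\dots,|S|$ in any order.*

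In the next theorem a rule is told the list of states and candidates, and it must be $\delta$-valid for each such list.

**Theorem 4** *For every lazy $P$,*
$$c\,(W^2+t_{\rm cov})\le\inf_{\text{rules}}\ \max_{P'}\ T(P')\le C\,(W^2+t_{\rm cov})\log(1/\delta),$$
*where $P'$ ranges over the subdivisions of $P$, and $W$ and $t_{\rm cov}$ refer to $P$.*

*Proof:* We begin with the upper bound. On the old states, a subdivision preserves escape probabilities and divides $\pi$ by a common factor in $[1,2]$. It multiplies $\kappa$ by the same factor. The optimum is still $o$, and $\Delta_{x'}\ge\Delta_x$. Once all old candidates have been seen and $o$ has then been reached, all new candidates have been seen as well. So the cover time grows by at most a constant factor.

Let $k(x)\ge1$ be the first $k$ with $x\in B_k$ in (4). A round trip from $x$ to any other old state passes through $x'$. Hence, in the subdivided chain, $(\eta_{x'}-\eta_x)/\Delta_x$ has standard deviation at most
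$$\sqrt2\,d(x,B_{k(x)-1})/\Delta_x\le CW2^{-k(x)/2}.$$
At most $2^{2^k}$ candidates have $k(x)=k$. By a union bound, the expected maximum of the absolute values of these variables is at most $CW$. Thus $\mathcal T(P')\le C\mathcal T(P)$, and Theorem 3 with $n_0=\lceil\pi(o)\mathcal T(P)\rceil$ gives the upper bound.

For the lower bound, fix a rule and let $T=\max_{P'}T(P')$ be finite. By Theorem 2, it remains to prove $t_{\rm cov}\le CT$. Fix an initial state in $\Sigma$ and put $k=\lfloor20T\rfloor$. We compare two experiments.

In the first, $S$ is a uniformly random subset and the names are assigned at random. The rule reports $o$ by time $k$ with probability at least $0.85$.

The second is the same, except that one more new candidate is added before the names are assigned, and this candidate is never entered. Here the rule reports $o$ by time $k$ with probability at most $0.1$. Indeed, connect the extra candidate to $o$ with entrance probability $\varepsilon$ and exit probability $\varepsilon^2$. Then $o$ is not optimal, so we may apply validity and let $\varepsilon\to0$.

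Condition on the unnamed path up to time $k$ and on which of the old states seen so far belong to $S$. These data have the same law in both experiments. Let $u$ be the number of states of $\Sigma_0\setminus\{o\}$ not among $X_0,\dots,X_k$. In the first experiment, the number of new candidates is a known number plus a binomial$(u,1/2)$ variable. In the second it is larger by one. Given this number, the observed names have the same law in both experiments.

If $u\ge1$, the total variation distance between the binomial law and its shift is its largest atom, which is at most $1/2$. Therefore
$$0.85\le0.1+\tfrac12\Pr(u\ge1)+\Pr(u=0),$$
and so $\Pr(u=0)\ge1/2$. Erasing the new states leaves a path of $P$ with at most $k$ steps. The initial state was arbitrary, so $t_{\rm cov}\le2(k+1)+t_{\rm hit}\le CT$. □

## 6 EXAMPLES

**An NP chain.** On a tree, commute times add along paths. The commute time across an edge is the reciprocal of the ergodic flow through it. Thus $\eta$ has independent increments along the edges, with variances given by the same flows that enter the conductance bound of Ólafsson and Shi (1998).

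Take a complete binary tree of depth $d^*$. From an interior region other than the root, the chain holds with probability $1/2$, backtracks with probability $p/2$, and otherwise enters a random child. The root holds or enters a random child, each with probability $1/2$. A leaf backtracks with probability $p/2$ and otherwise holds, except that $o$ backtracks with probability $p/(2(1+\Delta)^2)$, where $0<\Delta\le1$.

All gaps equal $\Delta$, and the flow $\phi_k$ through an edge at depth $k$ is proportional to $((1-p)/(2p))^k$. Taking maxima level by level for the upper bound, and keeping a single level for the lower bound, gives
$$c\max_k\sqrt{k/\phi_k}\le\Delta W\le\sum_k\sqrt{2k/\phi_k},\qquad\Delta^2V=2\sum_k1/\phi_k.$$
Also $t_{\rm hit}\le2V$. Fix $p$ and $\delta$. By Corollary 1, the optimal cost has order $V$ if $p<1/3$, and order $V\log|\Sigma_0|$ if $p>1/3$. So neither the hardest single comparison nor a union bound over comparisons gives the right order in general.

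**Stopping before the cover time.** The subdivisions in Theorem 4 cannot be omitted. Fix a large integer $L$, and put $m_0=1$ and $m_k=L^{3\cdot4^k}$ for $1\le k\le L$. Take a tree in which each node at depth $k-1$ has $m_k/m_{k-1}$ children, and attach one leaf to each node at depth $L$. The candidates are the leaves and the root $o$. Let $n$ be the number of nodes.

The chain holds with probability $1-1/n$ at $o$ and $1/2$ elsewhere. When it moves, it goes to the next node in depth-first preorder, cyclically. The exception is at a node of depth $k\in\{1,\dots,L\}$, where with probability $m_k^{-2/3}$ the move *skips* the whole subtree below that node. Call an excursion away from $o$ a *sweep*. Each sweep visits a given node with probability at least $1/2$. Hence $t_{\rm hit}\le Cn$, $\pi(o)\ge1/3$, $\Delta_x^2\ge cn$ and $W^2\le C\log n$.

Draw all skip decisions in advance, and descend the tree by choosing at depth $k$ a child at which sweep $k$ would skip. Such a child exists with probability at least $1-\exp(-m_k^{1/12})\ge1-e^{-L}$. The leaf reached in this way is missed by the first $L$ sweeps. Each sweep is preceded by an independent wait of mean $n$, so
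$$t_{\rm cov}\ge Ln/2.$$

We now use a birthday test; Benjamini and Morris (2007) use collisions for a different sampling problem. Put $\ell=\lceil4\sqrt L\rceil+1$. Let $H$ be the event that $\ell$ successive sweeps follow the transition graph of $P$ and that no skip occurs twice at the same node. Under $P$, it fails with probability at most $\ell^2\sum_{k\ge1}m_k^{-1/3}\le CL^{-3}$.

Under any irreducible $Q$, the sweeps are independent and identically distributed. If $H$ holds and a given leaf is missed, then the $\ell$ sweeps skip at $\ell$ different ancestors of that leaf, out of $L$ possible ones. By Maclaurin's inequality, this has probability at most
$$\prod_{j<\ell}(1-j/L)\le e^{-8}.$$

Modify the criterion so that a race started at $o$ and won by $o$ also confirms $o$ if it contains at least $\ell$ sweeps and the first $\ell$ satisfy $H$. A false confirmation now has probability at most $3/4+e^{-8}<0.751$. Since $2\cdot0.149^2>1/25$, the rule is still $\delta$-valid.

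Take $n_0=\ell n$. After a bounded number of stages, each race is won by $o$ and passes the new test with probability at least $0.998$. The proof of Theorem 3 then gives
$$T(P)\le C\sqrt L\,n\log(1/\delta)\le CL^{-1/2}\,t_{\rm cov}\log(1/\delta).$$

## 7 SUMMARY

We have bounded the cost of certifying the optimum of a search chain from its trajectory. For every lazy irreducible chain with a unique optimum, a valid rule needs order $W^2+t_{\rm hit}$ steps from the worst initial state. A criterion based on visit counts needs order $W^2+t_{\rm cov}$ steps at a fixed error level, with an extra iterated logarithm when the scale is unknown. This is the exact order over the subdivisions of a chain. It is also the exact order for the chain itself when the candidates have comparable stationary probabilities.

We have not optimized the constants or matched the dependence on $\delta$. The lower bounds do not apply to procedures that inspect the simulation output directly or restart the chain from states of their choice.

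## REFERENCES

Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi. 2010. On combinatorial testing problems. *Annals of Statistics* 38: 3063-3092.

Aldous, D., and J.A. Fill. 2002. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

Alrefaei, M.H., and S. Andradóttir. 1999. A simulated annealing algorithm with constant temperature for discrete stochastic optimization. *Management Science* 45: 748-764.

Andradóttir, S. 1995. A method for discrete stochastic optimization. *Management Science* 41: 1946-1961.

Balázs, M., and Á. Folly. 2014. Electric network for non-reversible Markov chains. arXiv:1405.7660.

Benjamini, I., and B. Morris. 2007. The birthday problem and Markov chain Monte Carlo. arXiv:math/0701390.

Boley, D., G. Ranjan, and Z.-L. Zhang. 2011. Commute times for a directed graph using an asymmetric Laplacian. *Linear Algebra and its Applications* 435: 224-242.

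Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford: Oxford University Press.

Ding, J., J.R. Lee, and Y. Peres. 2012. Cover times, blanket times, and majorizing measures. *Annals of Mathematics* 175: 1409-1471.

Eisenbaum, N., and H. Kaspi. 2007. On the continuity of local times of Borel right Markov processes. *Annals of Probability* 35: 915-934.

Farrell, R.H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35: 36-72.

Hsu, D., A. Kontorovich, D.A. Levin, Y. Peres, and C. Szepesvári. 2017. Mixing time estimation in reversible Markov chains from a single sample path. arXiv:1708.07367.

Marcus, M.B., and J. Rosen. 2017. Conditions for permanental processes to be unbounded. *Annals of Probability* 45: 2059-2086.

Ólafsson, S., and L. Shi. 1998. Stopping criterion for a simulation-based optimization method. In *Proceedings of the 1998 Winter Simulation Conference*, ed. D.J. Medeiros, E.F. Watson, J.S. Carson, and M.S. Manivannan.

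Propp, J.G., and D.B. Wilson. 1998. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms* 27: 170-217.

Sethi, A., K.S. Sagar, S. Agrawal, D. Basu, and P.N. Karthik. 2026. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.

Talagrand, M. 2014. *Upper and Lower Bounds for Stochastic Processes*. Berlin: Springer.

Wolfer, G., and A. Kontorovich. 2019. Estimating the mixing time of ergodic Markov chains. arXiv:1902.01224.
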